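\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Err}{\operatorname{Err}}

\title{\bf Minimax Estimation of Preference-based Centrality Scores
in General Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based centrality scores are obtained by projecting distance
comparisons onto the Bradley--Terry--Luce scale. The available guarantee for the
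fitted scores is a mean squared error of $O_{\Pp}(\log n/n)$, under assumptions
that exclude every distribution with unbounded support. We remove these
assumptions and determine the order of the minimax risk on every separable metric
space. The risk is infinite if the Nagata dimension is infinite. Otherwise it is
of order $\min(L,\log n)/n$, where $L$ is an explicit combinatorial parameter of
the metric, and a plug-in estimator with no tuning parameter attains it. In
particular, the minimax rate over all distributions on $\R^d$ is $\log n/n$. The
same estimator has risk $O(1/n)$ for bounded scores, for log-concave
distributions, and, with an absolute constant, for all Gaussian distributions on
a separable Hilbert space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A centrality score is used to choose typical observations and to flag atypical
ones. The second use concerns the tails of the distribution, where an observation
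wins few comparisons and its score is hard to estimate. A theory for such scores
should therefore allow them to be unbounded. It should also say which features of
the sample space make estimation possible.

Centre--outward orderings are classically built from depth functions
\citep{zuo2000}. On a metric space, \citet{liu2022} order points by a functional
that uses only distance comparisons, and \citet{lyu2026a} place this ordering on
the log-odds scale of \citet{bradley1952} and \citet{luce1959}, abbreviated BTL.
\citet{lyu2026b} develop simultaneous inference for the functional and its ranks,
as distinct from the BTL scores. Error bounds for BTL estimators are well
developed when comparisons are independent and the model is correct
\citep{shah2016,bong2021,gao2021,han2026,yang2026}, and \citet{pukdee2026} study
BTL projections over bounded function classes. In our problem the model is
misspecified, the comparisons share their reference points, and the scores are
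unbounded.

Let $F$ be a distribution on a space $\X$ with a dissimilarity $\delta$. Giving
ties half weight, put
\[
\omega(x,y;z)=\mathbb I\{\delta(z,x)>\delta(z,y)\}
+\tfrac12\mathbb I\{\delta(z,x)=\delta(z,y)\}.
\]
The preference for $y$ over $x$ and the win rate of $y$ are
\[
p_F(x,y)=\E_{Z\sim F}\,\omega(x,y;Z),\qquad r_F(y)=\E_{X\sim F}\,p_F(X,y).
\]
The score $\theta^\star$ is the cross-entropy projection of $p_F$ onto the BTL
family. The closest earlier result is Theorem~4 of \citet{lyu2026a}, which gives
\begin{equation}
\label{eq:old}
\Err_n:=\frac1n\sum_{i=1}^n\{\hat\theta_i-\theta^\star(X_i)\}^2
=O_{\Pp}\Big(\frac{\log n}{n}\Big)
\end{equation}
for an i.i.d.\ sample, and $O_{\Pp}(1/n+\log n/m)$ when a separate sample of $m$
reference points is used. It assumes that the projection is over a compact class,
that the minimizer is interior, and that $\|\theta^\star\|_\infty\le B_\star$. The
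estimator is confined to a box whose size depends on $B_\star$.

This leaves two questions. The first is what happens without boundedness. On a
metric space, bounded scores force bounded support (Remark~\ref{rem:bounded}), so
\eqref{eq:old} does not cover even the normal distribution. The second is whether
the logarithm is needed.

We answer both. A single condition on the cuts of $p_F$ replaces the three
assumptions. It yields existence of $\theta^\star$ (Theorem~\ref{thm:exist}) and a
finite-sample risk bound for an unconstrained estimator (Theorem~\ref{thm:upper}).
The condition holds for \emph{every} distribution on a space of finite Nagata
dimension, and thus on every finite-dimensional normed space. Lower bounds then
show that the minimax risk of any separable metric space is of order $1/n$, of
order $\log n/n$, or infinite, and identify which case occurs
(Theorem~\ref{thm:minimax}). So the logarithm in \eqref{eq:old} can be removed
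under the assumptions made there, and on $\R^d$ it is exactly the cost of making
no assumption.

The main technical step is a stability inequality for the map from win rates to
scores that does not involve the range of the scores. It uses two known devices:
Hardy's inequality as a route to Poincar\'e inequalities \citep{miclo1999}, and
the Stroock--Varopoulos inequality for passing to higher moments
\citep{stroock1984,varopoulos1985}. The geometric part adapts the cone lemma of
\citet{stone1977}, in the metric form studied by \citet{collins2020}, and the
random ordering argument for the bound of \citet{caro1979} and \citet{wei1981}.

Section~\ref{sec:method} defines the target and the estimator.
Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion}
discusses their limits. All proofs are in the Supplementary Material that follows.

\section{Method}
\label{sec:method}

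\subsection{Preferences and calibrated scores}

We take $\delta:\X\times\X\to[0,\infty)$ to be jointly measurable. It need not be
a metric unless we say so. Write
\[
\sigma(t)=(1+e^{-t})^{-1},\qquad v(t)=t(1-t),\qquad
q_\theta(x,y)=\sigma\{\theta(y)-\theta(x)\}.
\]
Following \citet{lyu2026a}, the population risk is
\begin{equation}
\label{eq:risk}
\mathcal L_F(\theta)=\E\big[-p_F(X,Y)\log q_\theta(X,Y)
-p_F(Y,X)\log q_\theta(Y,X)\big],
\end{equation}
where $X,Y\sim F$ are independent. We minimize it over the whole space $L_0^2(F)$
of centered square-integrable functions. The \emph{link} of a score $\theta$ is
$H(s)=\E\,\sigma\{s-\theta(X)\}$, and $\theta$ is \emph{calibrated} if
\begin{equation}
\label{eq:cal}
H\{\theta(y)\}=r_F(y)\qquad\text{for $F$-a.e.\ }y.
\end{equation}
The compactness and interiority assumptions of \citet{lyu2026a} serve to obtain
\eqref{eq:cal}, which is their Theorem~2. By their setting we mean that a bounded
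calibrated score exists.

\subsection{Sample-level estimation}

Let $X_1,\dots,X_n$ be i.i.d.\ from $F$. We allow both of their preference
estimates, the leave-two-out version and the version based on an independent
reference sample $Z_1,\dots,Z_m$ from $F$:
\[
\check p_{ij}=\frac1{n-2}\sum_{l\ne i,j}\omega(X_i,X_j;X_l)
\qquad\text{or}\qquad
\check p_{ij}=\frac1m\sum_{l=1}^m\omega(X_i,X_j;Z_l).
\]
Put $N=n$ in the first case and $N=\min(n,m)$ in the second, and assume $N\ge3$.
If an observation loses all its comparisons, the cross-entropy has no minimizer.
We therefore set $\hat p_{ii}=1/2$,
\begin{equation}
\label{eq:phat}
\hat p_{ij}=\frac1N+\Big(1-\frac2N\Big)\check p_{ij}\quad(i\ne j),
\end{equation}
and define
\begin{equation}
\label{eq:est}
\hat\theta=\operatorname*{argmin}_{\theta\in\R^n:\ \mathbf 1^\top\theta=0}\
\sum_{i\ne j}-\hat p_{ij}\log\sigma(\theta_j-\theta_i).
\end{equation}
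The minimizer always exists and is unique (Lemma~\ref{lem:finite}). On a metric
space, the leave-two-out version of \eqref{eq:phat} equals $p_{F_n}(X_i,X_j)$,
where $F_n$ is the empirical distribution. In that case $\hat\theta$ is simply the
score of $F_n$, and we call it the \emph{plug-in estimator}.

\section{Theoretical Properties}
\label{sec:theory}

We first show that the target exists, then bound the risk of \eqref{eq:est}, and
finally determine the minimax rate. Constants $C$ and $c$ without subscripts are
absolute in this section.

\subsection{Existence of the calibrated score}

A BTL fit is finite only if every group wins sometimes against its complement. We
use a quantitative form of this requirement.

\begin{assumption}[Connectivity]
\label{ass:cut}
There is $\kappa\in(0,1]$ such that, for every measurable $A$,
\[
\int_A\int_{A^c}p_F(x,y)\,F(dx)\,F(dy)\ \ge\ \kappa\,F(A)^2F(A^c)^2 .
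\]
\end{assumption}

Bounded scores would give a lower bound of order $F(A)F(A^c)$. The squares allow
the scores to be unbounded.

\begin{theorem}[Existence, uniqueness and calibration]
\label{thm:exist}
Under Assumption~\ref{ass:cut}, $\mathcal L_F$ has a unique minimizer
$\theta^\star$ in $L_0^2(F)$. It is calibrated, $\E\,\theta^\star(X)^2\le C/\kappa$,
and its link satisfies
\[
\sqrt\kappa/4\le(\logit H)'(s)\le1\qquad\text{for all }s\in\R .
\]
\end{theorem}

For finitely many items, existence goes back to \citet{zermelo1929} and
\citet{ford1957}. \citet{aldous2018} describe the win rates that finite BTL models
can produce, and \citet{thornblad2016} describes those of general kernels.

\begin{remark}[Bounded scores force bounded support]
\label{rem:bounded}
If $\delta$ is a metric and $o\in\X$, then
$r_F(y)\le\Pp\{\delta(Z,X)+\delta(Z,o)\ge\delta(o,y)\}$, which tends to zero as
$\delta(o,y)\to\infty$. A calibrated score bounded by $B_\star$ gives
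$r_F\ge\sigma(-2B_\star)$ almost everywhere. Hence $F$ has bounded support.
\end{remark}

\subsection{Risk of the sample M-estimator}

The error is governed by the mass of points with extreme win rates, measured by
\[
I_N(F)=\E\,\frac{1}{v\{r_F(X)\}+1/N}.
\]

\begin{theorem}[Finite-sample risk bound]
\label{thm:upper}
Under Assumption~\ref{ass:cut}, for either preference estimate, the estimator
\eqref{eq:est} satisfies
\[
\E\,\Err_n\le C_\kappa\,\frac{I_N(F)}{N},
\]
where $C_\kappa$ depends only on $\kappa$. For every $F$,
$I_N(F)\le8\log(1+N/8)$.
\end{theorem}

The estimator does not use $\kappa$, and the bound involves no dimension. It is of
order $1/N$ whenever $1/v(r_F)$ is integrable, as in the next two cases.

\begin{corollary}[Dimension-free parametric rates]
\label{cor:free}
Assumption~\ref{ass:cut} holds in both of the following settings.
\begin{enumerate}
\item[(a)] There is a calibrated score bounded by $B_\star$. Then
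$\E\,\Err_n\le C_{B_\star}/N$.
\item[(b)] $F$ is any Gaussian distribution on a separable Hilbert space, and
$\delta$ is the norm distance. Then $\E\,\Err_n\le C/N$.
\end{enumerate}
\end{corollary}

Part (a) removes the logarithm from both rates of \citet{lyu2026a} and turns them
into bounds in expectation. The same improvement holds for their box-constrained
estimator (Remark~\ref{rem:box}). Part (b) covers Gaussian functional data with no
condition on the covariance operator.

\subsection{Minimax rates on metric spaces}

Now let $(\X,\delta)$ be a separable metric space with at least two points. Two
kinds of finite configuration determine the difficulty of the problem.

\begin{definition}
\label{def:DL}
Points $y_1,\dots,y_k$ form a \emph{star} at $o\in\X$ if
\[
\delta(y_i,y_j)>\max\{\delta(o,y_i),\delta(o,y_j)\}\qquad\text{for all }i\ne j,
\]
and a \emph{ladder} at $o$ if
\[
\delta(o,y_i)<\min\{\delta(o,y_j),\delta(y_i,y_j)\}\qquad\text{for all }i<j .
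\]
Let $D$ and $L$ be the suprema of $k$ over all stars and all ladders,
respectively.
\end{definition}

The number $D-1$ is the Nagata dimension on the scale $+\infty$
\citep[Proposition~4.2]{collins2020}. Taking $y_1=o$ shows that $L\ge2$. Any
sequence with $\delta(o,y_{i+1})>2\delta(o,y_i)$ is a ladder, so $L=\infty$ if
$\X$ is unbounded or has a non-isolated point.

\begin{proposition}[Geometry controls the preferences]
\label{prop:geom}
Let $F$ be any Borel distribution on $\X$.
\begin{enumerate}
\item[(a)] If $D<\infty$, then Assumption~\ref{ass:cut} holds with
$\kappa=1/\{2D(D+1)\}$, and $r_F\le1-\kappa$.
\item[(b)] $\E\{1/r_F(X)\}\le4L$.
\end{enumerate}
\end{proposition}

Define the minimax risk
\[
\mathcal R_n(\X)=\inf_{\hat\theta}\ \sup_F\
\E\,\frac1n\sum_{i=1}^n\{\hat\theta_i-\theta_F^\star(X_i)\}^2 .
\]
The infimum is over all estimators based on $X_1,\dots,X_n$. The supremum is over
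all $F$ that satisfy Assumption~\ref{ass:cut} for some $\kappa>0$. This class
contains every finitely supported $F$, because $p_F(x,y)\ge F\{y\}/2$. When
$D<\infty$ it contains every Borel distribution.

\begin{theorem}[Classification of minimax rates]
\label{thm:minimax}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] If $D<\infty$, then
\[
c\,\frac{\min(L,\log n)}{n}\ \le\ \mathcal R_n(\X)\ \le\
C_D\,\frac{\min(L,\log n)}{n},
\]
where $C_D$ depends only on $D$. The plug-in estimator attains the upper bound.
\item[(b)] If $D=\infty$, then $\mathcal R_n(\X)=\infty$.
\end{enumerate}
Both lower bounds hold already over finitely supported distributions.
\end{theorem}

All three regimes occur. A countable set with the discrete metric has $D=1$ and
$L=2$, so its rate is $1/n$. An interval has $D=2$ and $L=\infty$, so its rate is
$\log n/n$. An infinite-dimensional Hilbert space has $D=\infty$, since
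orthonormal vectors form a star at the origin. There a uniform guarantee such as
Corollary~\ref{cor:free}(b) must restrict the distribution.

\begin{corollary}[Finite-dimensional normed spaces]
\label{cor:normed}
Let $\X=\R^d$ with any norm.
\begin{enumerate}
\item[(a)] For every Borel distribution $F$, the score $\theta^\star$ exists and
$\E\,\Err_n\le C_d\log N/N$. Moreover, $\mathcal R_n(\R^d)\ge c\log n/n$.
\item[(b)] If $F$ is a finite mixture of log-concave densities, then
$\E\,\Err_n\le C_F/N$.
\end{enumerate}
\end{corollary}

Part (a) needs no moments and no density. Part (b) includes the normal, Gaussian
mixture and skewed Laplace models simulated by \citet{lyu2026a}, and part (a)
includes their Student model. By Remark~\ref{rem:bounded}, none of these is
covered by \eqref{eq:old}.

\section{Conclusion and Discussion}
\label{sec:conclusion}

On a metric space, the worst-case error in estimating preference-based scores is
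decided by two numbers. The largest star determines whether uniform estimation is
possible. The longest ladder determines how many tail scales can each add $1/n$ to
the risk. The plug-in estimator is rate optimal whenever the minimax risk is
finite.

Several questions remain. We have not optimized the constant $C_\kappa$, and our
proof makes it exponential in $\kappa^{-1/2}$. The lower bounds concern the worst
case; we do not claim that $I_N(F)/N$ is the exact risk for each fixed $F$. We
also do not treat the spectral estimator of \citet{lyu2026a}, or limit
distributions for the scores.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Cuts, links and the proof of Theorem~\ref{thm:exist}}

A \emph{kernel} on a probability space $(S,\mu)$ is a measurable
$p:S^2\to[0,1]$ with $p(x,y)+p(y,x)=1$. Its win rate $r$ and risk $\mathcal L$,
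and the notions of link and calibration, are defined as above with $(p,\mu)$ in
place of $(p_F,F)$. We have
\begin{equation}
\label{eq:cut}
\cut_p(A):=\int_A\int_{A^c}p(x,y)\,\mu(dx)\,\mu(dy)
=\int_Ar\,d\mu-\tfrac12\mu(A)^2 .
\end{equation}
Call $p$ \emph{$\kappa$-connected} if $\cut_p(A)\ge\kappa\,v(\mu(A))^2$ for all
$A$; we always take $\kappa\le1$. By \eqref{eq:cut}, $p$ and $q_\theta$ have the
same cuts when $\theta$ is calibrated. \emph{Reversal} means replacing
$(p,r,\theta)$ by $(1-p,1-r,-\theta)$. It exchanges the cuts of $A$ and $A^c$.

Taking $A=\{r\le u\}$ in \eqref{eq:cut} gives $\mu(r\le u)\le2u$. By reversal,
$\mu(r\ge1-u)\le2u$, and hence $\mu\{v(r)\le u\}\le8u$. So $0<r<1$ almost
everywhere, and for every nonincreasing $\phi\ge0$,
\begin{equation}
\label{eq:tail}
\int\phi\{v(r)\}\,d\mu\le8\int_0^{1/8}\phi(u)\,du .
\end{equation}
In particular $I_N(F)\le8\log(1+N/8)$.

For $\theta,f\in L^2(\mu)$, the derivative of $\mathcal L$ at $\theta$ in the
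direction $f$ is $2\int\{H(\theta)-r\}f\,d\mu$. The integrand of \eqref{eq:risk}
is strictly convex in $\theta(Y)-\theta(X)$. Thus a function in $L^2(\mu)$
minimizes $\mathcal L$ if and only if it is calibrated, and two minimizers differ
by a constant.

\begin{lemma}
\label{lem:finite}
Let $S$ be finite with positive masses, and suppose that $\cut_p(A)\ge\gamma>0$
for all $\emptyset\ne A\ne S$. Then there is a unique centered calibrated score
$\theta$. It satisfies $\max\theta-\min\theta\le1/\gamma$ and depends smoothly on
$(p,\mu)$.
\end{lemma}

\begin{proof}
Since $-\log\sigma(-u)\ge u_+$,
\[
\mathcal L(\theta)\ge2\,\E\big[p(X,Y)\{\theta(X)-\theta(Y)\}_+\big]
=2\int_\R\cut_p(\{\theta\le s\})\,ds\ge2\gamma(\max\theta-\min\theta).
\]
So a centered minimizer exists, and $\mathcal L(0)=\log2$ bounds its range. The
Hessian is positive definite on centered vectors, so the implicit function theorem
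gives smoothness.
\end{proof}

\begin{lemma}
\label{lem:link}
Let $\theta:S\to\R$ be measurable, with distribution function $G$ and link $H$.
\begin{enumerate}
\item[(a)] $H'\le v(H)$ and $|v(H)-v(G)|\le2H'$.
\item[(b)] If $q_\theta$ is $\kappa$-connected, then $H'\ge(\sqrt\kappa/4)\,v(H)$.
\item[(c)] If $H'\ge\lambda\,v(H)$ for some $\lambda>0$, then $q_\theta$ is
$(24^{-1/\lambda}/4)$-connected.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\sigma'=v(\sigma)$ and the concavity of $v$. The
second follows from $|\sigma(u)-\mathbb I(u\ge0)|=\sigma(-|u|)\le2\sigma'(u)$,
since $v$ is $1$-Lipschitz.

(b) Let $A=\{\theta\le s\}$, $a=\int_Ae^{\theta-s}d\mu$ and
$b=\int_{A^c}e^{s-\theta}d\mu$. From $\sigma(u)\le e^u$ we get
$\kappa\,v(G(s))^2\le\cut_{q_\theta}(A)\le ab$. From $\sigma'(u)\ge e^{-|u|}/4$ we
get
\[
H'(s)\ge(a+b)/4\ge\sqrt{ab}/2\ge\sqrt\kappa\,v(G(s))/2 .
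\]
By (a), $v(H)\le(2/\sqrt\kappa+2)H'\le4H'/\sqrt\kappa$.

(c) By reversal, assume $0<t=\mu(A)\le1/2$. Choose $s_0<s_1$ with $H(s_0)=t/4$ and
$H(s_1)=3t/2$. The logits of these two values differ by at most $\log24$, and
$(\logit H)'=H'/v(H)\ge\lambda$. So $s_1-s_0\le\lambda^{-1}\log24$. Since
$\sigma(u-d)\ge e^{-d}\sigma(u)$ for $d\ge0$,
\[
\int_{A^c}\sigma(s_0-\theta)\,d\mu
\ge24^{-1/\lambda}\int_{A^c}\sigma(s_1-\theta)\,d\mu\ge24^{-1/\lambda}\,t/2 .
\]
Also $G(s_0)\le2H(s_0)=t/2$, so $\theta>s_0$ on a part of $A$ of mass at least
$t/2$. Hence $\cut_{q_\theta}(A)\ge24^{-1/\lambda}t^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $\alpha=\sqrt\kappa/4$. Partition $\X$ according to the dyadic interval of
length $2^{-k}$ that contains $r_F$, and discard null cells. Averaging $p_F$ over
products of cells gives a $\kappa$-connected kernel on a finite space. Its win
rate $r_k$, viewed as a function on $\X$, satisfies $|r_k-r_F|\le2^{-k}$.

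Lemma~\ref{lem:finite} gives a calibrated score $\theta_k$. Shift it so that its
link satisfies $H_k(0)=1/2$. By Lemma~\ref{lem:link}(b),
$\Psi_k=(\logit H_k)^{-1}$ is $\alpha^{-1}$-Lipschitz. Also $\Psi_k(0)=0$ and
$\theta_k=\Psi_k(\logit r_k)$. Along a subsequence, $\Psi_k$ converges locally
uniformly to some $\Psi$. Then $\theta_k\to\theta:=\Psi(\logit r_F)$ almost
everywhere, and bounded convergence shows that $\theta$ is calibrated.

We have $|\theta|\le\alpha^{-1}|\logit r_F|$ and $F(|\logit r_F|>s)\le4e^{-s}$.
Hence $\E\,\theta(X)^2\le8/\alpha^2$. Centering $\theta$ gives the unique
minimizer, and Lemma~\ref{lem:link}(a,b) gives the bounds on its link.
\end{proof}

\section{Stability of the map from win rates to scores}

This section is deterministic. The space is $\{1,\dots,n\}$ with $n\ge2$ and the
uniform measure, and $C$ is absolute. For $\theta\in\R^n$, let
\[
\mathcal E_\theta(f,h)=\frac1{n^2}\sum_{i<j}\sigma'(\theta_i-\theta_j)
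(f_i-f_j)(h_i-h_j).
\]

\begin{lemma}[Weighted Poincar\'e inequality]
\label{lem:poincare}
Let $q_\theta$ be $\kappa$-connected, with win rates $r_i$. For all $f\in\R^n$,
\[
\min_{a\in\R}\frac1n\sum_iv(r_i)(f_i-a)^2\le C\kappa^{-3}\mathcal E_\theta(f,f).
\]
\end{lemma}

\begin{proof}
Order the indices so that $\theta_1\le\dots\le\theta_n$. Then
$r_1\le\dots\le r_n$, and
\[
Q:=\sum_{i<j}e^{\theta_i-\theta_j}(f_i-f_j)^2\le4n^2\mathcal E_\theta(f,f).
\]
For $i<n$, put
\[
\beta_i=\sum_{j>i}e^{\theta_i-\theta_j},\qquad
a_i=\beta_i^{-1}\sum_{j>i}e^{\theta_i-\theta_j}f_j,\qquad d_i=f_i-a_i .
\]
Jensen's inequality gives $\sum_i\beta_id_i^2\le Q$. For $i\le2n/3$, the cut of
$\{1,\dots,i\}$ is at most $i\beta_i/n^2$ and at least $\kappa i^2/(9n^2)$. Hence
\begin{equation}
\label{eq:beta}
\beta_i\ge\kappa i/9,\qquad nr_i\le i+\beta_i\le10\beta_i/\kappa
\qquad(i\le2n/3).
\end{equation}

Let $k=\lfloor n/2\rfloor$, so that both $k$ and $n-k$ are at most $2n/3$. The
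averages satisfy $a_{j-1}=a_j+d_j/(1+\beta_j)$. Thus, for $i\le k$,
\[
\sqrt{r_i}\,|f_i-a_k|
=\sqrt{r_i}\,\Big|d_i+\sum_{j=i+1}^k\frac{d_j}{1+\beta_j}\Big|
\le\sqrt{r_i}\,|d_i|+\frac9\kappa\sum_{j=i+1}^k\frac{\sqrt{r_j}\,|d_j|}{j}.
\]
The dual form of Hardy's inequality \citep{hardy1952} states that
$\sum_i(\sum_{j\ge i}z_j/j)^2\le4\sum_jz_j^2$. Together with \eqref{eq:beta}, it
gives
\[
\sum_{i\le k}r_i(f_i-a_k)^2\le(19/\kappa)^2\sum_{i\le k}r_id_i^2
\le C\kappa^{-3}Q/n .
\]
By reversal, $\sum_{i>k}(1-r_i)(f_i-a')^2\le C\kappa^{-3}Q/n$, where $a'$ is the
average of $f_1,\dots,f_k$ with weights proportional to $e^{\theta_i}$.

It remains to compare $a'$ and $a_k$. Their difference is the average of $f_i-f_j$
over $i\le k<j$ with weights $e^{\theta_i-\theta_j}$. These weights sum to at
least $n^2\cut_{q_\theta}(\{1,\dots,k\})\ge(2/9)^2\kappa n^2$. So
$(a'-a_k)^2\le CQ/(\kappa n^2)$ by Jensen's inequality. The claim follows with
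$a=a_k$, because $v(r)\le\min(r,1-r)$.
\end{proof}

\begin{lemma}[Stability]
\label{lem:stability}
Let $p^0,p^1$ be $\kappa$-connected kernels, with win rates $r^0,r^1$ and centered
calibrated scores $\theta^0,\theta^1$. Put $\xi=r^1-r^0$ and
$\underline w_i=\min\{v(r_i^0),v(r_i^1)\}$. Then
\[
\frac1n\|\theta^1-\theta^0\|^2\le C\kappa^{-6}
\Big(\frac1n\sum_i\frac{\xi_i^4}{\underline w_i^3}\Big)^{1/2}
\Big(\frac1n\sum_i\frac1{\underline w_i}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Cuts are linear in the kernel, so $p^\lambda=(1-\lambda)p^0+\lambda p^1$ is
$\kappa$-connected for $\lambda\in[0,1]$. Let $\theta^\lambda$ be its centered
calibrated score. Fix $\lambda$, and write $\mathcal E=\mathcal E_{\theta^\lambda}$,
$u=d\theta^\lambda/d\lambda$ and $w_i=v(r_i^\lambda)$. By concavity,
$w_i\ge\underline w_i$. Differentiating the calibration equations gives
\[
\mathcal E(u,h)=\frac1n\sum_i\xi_ih_i\qquad\text{for all }h\in\R^n .
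\]
By continuity we can choose $a$ so that $f_i=(u_i-a)|u_i-a|$ satisfies
$\sum_iw_if_i=0$. The minimum in Lemma~\ref{lem:poincare} is then attained at
zero. Applying Cauchy--Schwarz to $\int_y^x2|s|\,ds$ gives the Stroock--Varopoulos
bound
\[
(x|x|-y|y|)^2\le\tfrac43(x-y)(x^3-y^3).
\]
Let $V=n^{-1}\sum_iw_i(u_i-a)^4$. By Lemma~\ref{lem:poincare}, this bound and
H\"older's inequality,
\[
V\le C\kappa^{-3}\mathcal E\big(u,(u-a)^3\big)
=\frac{C\kappa^{-3}}n\sum_i\xi_i(u_i-a)^3
\le C\kappa^{-3}\Big(\frac1n\sum_i\frac{\xi_i^4}{w_i^3}\Big)^{1/4}V^{3/4}.
\]
Since $u$ is centered,
\[
\frac1n\|u\|^2\le\frac1n\sum_i(u_i-a)^2
\le V^{1/2}\Big(\frac1n\sum_i\frac1{w_i}\Big)^{1/2}.
\]
So $n^{-1}\|u\|^2$ obeys the stated bound for every $\lambda$. Integrating $u$
over $[0,1]$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We clip the true scores so that their kernel on the sample is connected, and then
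compare that kernel with $\hat p$ by Lemma~\ref{lem:stability}. Here constants may
depend on $\kappa$ and on the orders of the moments involved. Put
$\alpha=\sqrt\kappa/4$ and
\[
\theta_i=\theta^\star(X_i),\qquad \rho_i=r_F(X_i)=H(\theta_i),\qquad
\bar w_i=v(\rho_i)+\frac1N,\qquad \hat r_i=\frac1n\sum_j\hat p_{ji}.
\]
Let $G,H$ be the distribution function and link of $\theta^\star$ under $F$. Let
$G_n,H_n$ be those of $(\theta_1,\dots,\theta_n)$ under the uniform measure. Note
that $1/N\le(\bar w_i/N)^{1/2}$ and $I_N(F)\ge1$.

\paragraph{Step 1: moment bounds.}
Define
\[
g_i=1+(N/\bar w_i)^{1/2}\big\{|\hat r_i-\rho_i|+|H_n(\theta_i)-\rho_i|\big\}.
\]
We claim that $\E(g_i^q\mid X_i)\le C_q$ for every $q\ge1$. Condition on $X_i$.
The average of $\check p_{ji}$ over $j\ne i$ is within $2/N$ of $\hat r_i$, and it
is a U-statistic in (opponent, reference) pairs. Averaging over permutations, as
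in \citet[Section~5]{hoeffding1963}, writes it as a convex combination of means
over $k$ disjoint pairs. Here $k=\lfloor(n-1)/2\rfloor$ or $k=\min(n-1,m)$, and in
both cases $k\ge N/4$. Each such mean averages i.i.d.\ variables in $[0,1]$ with
expectation $\rho_i$, and hence with variance at most $v(\rho_i)$. By Bernstein's
inequality, its $L^q$ error is at most $C_q[\{v(\rho_i)/N\}^{1/2}+1/N]$.
Minkowski's inequality transfers this to $\hat r_i$. Likewise, $H_n(\theta_i)$ is
within $1/n$ of a mean of $n-1$ i.i.d.\ variables in $[0,1]$ with expectation
$\rho_i$. The claim follows.

Next let $b_i=b(X_i)\in[0,1]$, and suppose $n\E b_1\le B$ with $B\ge1$. Then
\begin{equation}
\label{eq:moment}
\Big\|\sum_ib_ig_i^k\Big\|_{L^q}\le C_{k,q}B\qquad(k,q\ge1).
\end{equation}
Indeed, $U=\sum_ib_i$ satisfies $\E e^{U/B}\le e^{e-1}$. H\"older's inequality
gives $(\sum_ib_ig_i^k)^q\le U^{q-1/2}(\sum_ib_ig_i^{2kq})^{1/2}$. By
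Cauchy--Schwarz, the expectation of this is at most
$(\E U^{2q-1})^{1/2}(CB)^{1/2}\le CB^q$.

Finally, let $M$ be the smallest number in $[1,\infty)$ such that
\begin{equation}
\label{eq:M}
|G_n(s)-G(s)|\le\frac\alpha4\,v(G(s))+\frac MN\qquad\text{for all }s .
\end{equation}
As a process, $G_n$ has the law of $\Gamma_n\circ G$, where $\Gamma_n$ is a
uniform empirical distribution function. With $\epsilon=\alpha/4$, Bernstein's
inequality gives
\[
\Pp\{n|\Gamma_n(u)-u|>\epsilon nv(u)+x\}
\le2\exp[-\epsilon\{\epsilon nv(u)+x\}/3].
\]
Sum over $u=j/n$, using $nv(j/n)\ge\min(j,n-j)/2$, and use monotonicity between
grid points. This yields $\Pp(M>x+2)\le Ce^{-cx}$. So $\E M^q\le C_q$ for all $q$.

\paragraph{Step 2: clipping the true scores.}
Let
\[
\tau=\min\Big(\frac14,\frac{4M}{\alpha N}\Big),\qquad
J=[s_-,s_+]=\{s:v(H(s))\ge\tau\}.
\]
Let $\tilde\theta_i$ be the point of $J$ nearest to $\theta_i$. Write $\tilde G$
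and $\tilde H$ for the distribution function and link of $\tilde\theta$, and put
$\tilde r_i=\tilde H(\tilde\theta_i)$. With $\kappa_1=24^{-10/\alpha}/4$, we claim
that
\begin{equation}
\label{eq:clip}
q_{\tilde\theta}\text{ is $\kappa_1$-connected},\qquad
v(\tilde r_i)\ge\frac\alpha4\bar w_i,\qquad
|\tilde r_i-H_n(\theta_i)|\le15\tau .
\end{equation}
If $\tau=1/4$, then $J$ is a point, $q_{\tilde\theta}\equiv1/2$, and
\eqref{eq:clip} is immediate. So suppose $\tau=4M/(\alpha N)<1/4$.

We have $H=\sigma'*G$ and $H'=\sigma''*G$, and the same identities hold for $H_n$
and $G_n$. Also $|\sigma''|\le\sigma'$, and $\sigma'*v(G)\le v(H)$ by concavity.
Hence \eqref{eq:M} gives, on $J$,
\begin{equation}
\label{eq:Hn}
\max\{|H_n-H|,|H_n'-H'|\}\le\frac\alpha4v(H)+\frac MN\le\frac\alpha2v(H).
\end{equation}
For $s\in J$, clipping does not increase $|s-\theta_j|$. By
Theorem~\ref{thm:exist} and \eqref{eq:Hn},
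\begin{equation}
\label{eq:slope}
\tilde H'\ge H_n'\ge\frac\alpha2v(H)\qquad\text{on }J .
\end{equation}
Lemma~\ref{lem:link}(a) gives $v(G)\le3v(H)$, so \eqref{eq:M} gives
$v(G_n)\le4v(H)$ on $J$. Now $\tilde G=G_n$ on $[s_-,s_+)$, and $v(\tilde G)=0$
elsewhere. Therefore $v(\tilde G)\le(8/\alpha)\tilde H'$ on all of $\R$.
Lemma~\ref{lem:link}(a) then gives $v(\tilde H)\le(10/\alpha)\tilde H'$, and
Lemma~\ref{lem:link}(c) proves the first part of \eqref{eq:clip}.

The second part follows from \eqref{eq:slope} and $\tau\ge1/N$, since
\[
v(\tilde r_i)\ge\tilde H'(\tilde\theta_i)
\ge\frac\alpha2v\{H(\tilde\theta_i)\}=\frac\alpha2\max\{v(\rho_i),\tau\}.
\]
For the third part, $H(s_-)\le2\tau$, so $H_n(s_-)\le3\tau$ by \eqref{eq:Hn}.
Similarly $1-H_n(s_+)\le3\tau$. It follows that
$|H_n(\tilde\theta_i)-H_n(\theta_i)|\le3\tau$. It also follows that at most a
proportion $12\tau$ of the scores are clipped, so $|\tilde H-H_n|\le12\tau$. This
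proves \eqref{eq:clip}.

We now bound the cost of clipping, for either value of $\tau$. We have
$\logit H(s_-)\le\log(4\tau)$ and $-\logit\rho_i\le-\log v(\rho_i)$, with the
reversed bounds at $s_+$. Since $(\logit H)'\ge\alpha$,
\[
|\tilde\theta_i-\theta_i|\le\alpha^{-1}\log_+\{4\tau/v(\rho_i)\}.
\]
Let $\varphi(x)=\min(x^2,x^{1/4})$. Then $\log_+^2x\le C\varphi(x)$, and
$\varphi(\lambda x)\le\lambda^2\varphi(x)$ for $\lambda\ge1$. So
$(\tilde\theta_i-\theta_i)^2\le CM^2\varphi_i$, where
$\varphi_i=\varphi[1/\{Nv(\rho_i)\}]$. The $\varphi_i$ are i.i.d., and
\eqref{eq:tail} gives $\E\varphi_i\le C/N$ and $\E\varphi_i^2\le C/N$. Since
$n\ge N$, their average has $L^2$ norm at most $C/N$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cost}
\E\,\frac1n\sum_i(\tilde\theta_i-\theta_i)^2\le\frac CN .
\end{equation}

\paragraph{Step 3: connectivity of $\hat p$.}
Put $\xi_i=\hat r_i-\tilde r_i$. By \eqref{eq:clip},
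\begin{equation}
\label{eq:xi}
|\xi_i|\le CMg_i(\bar w_i/N)^{1/2}.
\end{equation}
Let $\eta=\kappa_1/8$ and define
\[
W=1+\frac{N^2}{n}\sum_i\frac{\xi_i^6}{\{\eta\,v(\tilde r_i)\}^5}
\le1+CM^6\sum_i\frac{g_i^6}{nN\bar w_i^2}.
\]
The weights $b_i=1/(nN\bar w_i^2)$ lie in $[0,1]$, and $n\E b_1\le8$ by
\eqref{eq:tail}. So \eqref{eq:moment} gives $\E W^q\le C_q$ for all $q$.

Consider a set $A$ with $t=|A|/n\le1/2$. We have
$|\xi_i|\le\eta\,v(\tilde r_i)+\xi_i^6/\{\eta\,v(\tilde r_i)\}^5$ and
$v(\tilde r_i)\le\tilde r_i$. By \eqref{eq:cut} and \eqref{eq:clip},
\[
\cut_{\hat p}(A)\ge(1-\eta)\Big(\frac{t^2}2+\frac{\kappa_1t^2}4\Big)
-\frac{t^2}2-\frac W{N^2}\ge\frac{\kappa_1t^2}8-\frac W{N^2}.
\]
Also $\cut_{\hat p}(A)\ge t/(2N)$, because $\hat p_{ij}\ge1/N$. Use the first
bound if $t^2\ge16W/(\kappa_1N^2)$ and the second otherwise. In both cases
$\cut_{\hat p}(A)\ge\kappa_1t^2/(16\sqrt W)$. Reversal handles $t>1/2$. So
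$\hat p$ and $q_{\tilde\theta}$ are both $\kappa_1/(16\sqrt W)$-connected.

\paragraph{Step 4: conclusion.}
Since $\hat r_i\in[1/N,1-1/N]$, we have $v(\hat r_i)\ge1/(2N)$. Moreover,
\[
\bar w_i\le v(\hat r_i)+g_i(\bar w_i/N)^{1/2}+\frac1N
\le v(\hat r_i)+\frac{\bar w_i}2+\frac{g_i^2+2}{2N}.
\]
Hence $\bar w_i\le8g_i^2v(\hat r_i)$. With \eqref{eq:clip}, this gives
$\min\{v(\hat r_i),v(\tilde r_i)\}\ge c\,\bar w_i/g_i^2$.

Let $\Pi$ denote centering in $\R^n$. The centered calibrated scores of $\hat p$
and $q_{\tilde\theta}$ are $\hat\theta$ and $\Pi\tilde\theta$. By
Lemma~\ref{lem:stability} and \eqref{eq:xi},
\[
\frac1n\|\hat\theta-\Pi\tilde\theta\|^2
\le\frac{CW^3M^2}{N}\sum_i\frac{g_i^{10}}{n\bar w_i}.
\]
Apply \eqref{eq:moment} with $b_i=1/(n\bar w_i)$ and $B=I_N(F)$. By H\"older's
inequality, the right side has expectation at most $CI_N(F)/N$. Finally, with
$\theta=(\theta_1,\dots,\theta_n)^\top$,
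\[
\|\hat\theta-\theta\|\le\|\hat\theta-\Pi\tilde\theta\|
+\|\tilde\theta-\theta\|+\|\Pi\theta-\theta\| .
\]
The second term is controlled by \eqref{eq:cost}. For the third,
$\E\,n^{-1}\|\Pi\theta-\theta\|^2=\E\,\theta^\star(X)^2/n\le C/n$ by
Theorem~\ref{thm:exist}. Since $I_N(F)\ge1$, the theorem follows. \qed

\begin{remark}[The box-constrained estimator]
\label{rem:box}
Suppose $|\theta^\star|\le B_\star$ and $B\ge2B_\star$. Let $\check\theta$
minimize the objective in \eqref{eq:est}, with $\check p$ in place of $\hat p$,
over centered vectors in $[-B,B]^n$. Let $\check r_i$ be the win rates of
$\check p$, with $\check p_{ii}=1/2$. The vector $\Pi\theta$ is feasible. After
division by $n$, the objective is $\sigma'(2B)$-strongly convex on the feasible
set, and its gradient at $\Pi\theta$ has entries $H_n(\theta_i)-\check r_i$. Hence
$\sigma'(2B)^2\|\check\theta-\Pi\theta\|^2\le\sum_i\{H_n(\theta_i)-\check r_i\}^2$.
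By Step~1, $\check\theta$ also has risk $O(1/N)$.
\end{remark}

\section{Proofs of Proposition~\ref{prop:geom} and the corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
(a) Fix $x$ and a set $A$ with $t=F(A)>0$. Draw $Y_0,\dots,Y_D$ independently from
$F(\cdot\mid A)$. They do not form a star at $x$. So some ordered pair $i\ne j$
has $\delta(Y_i,Y_j)\le\delta(Y_i,x)$, and then $\omega(x,Y_j;Y_i)\ge1/2$. By
exchangeability, $\E\,\omega(x,Y_1;Y_0)\ge1/\{2D(D+1)\}=\kappa$. Counting only
reference points in $A$, we obtain
\[
\int_Ap_F(x,y)\,F(dy)\ge\kappa t^2\qquad\text{for every }x .
\]
Integrating over $x\in A^c$ gives Assumption~\ref{ass:cut}. Taking $A=\X$ gives
$1-r_F(x)\ge\kappa$.

(b) Let $S_o(y)=\{z:\delta(o,z)\ge\min\{\delta(o,y),\delta(z,y)\}\}$. If
$z\in S_o(y)$, then $\omega(z,y;o)+\omega(o,y;z)\ge1/2$. Integrating over $o$ and
$z$ gives
\[
r_F(y)\ge\frac14\int F\{S_o(y)\}\,F(do).
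\]
Fix $o$ and draw $Y_1,Y_2,\dots$ independently from $F$. Call $j$ a record if
$Y_i\notin S_o(Y_j)$ for all $i<j$. The points at record times form a ladder at
$o$, so there are at most $L$ records. Their expected number is
\[
\sum_{j\ge1}\E\big[1-F\{S_o(Y_1)\}\big]^{j-1}=\E\,\frac1{F\{S_o(Y_1)\}} .
\]
Jensen's inequality in $o$ now gives $\E\{1/r_F(X)\}\le4L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
(a) By calibration and \eqref{eq:cut},
$\cut_{p_F}(A)\ge\sigma(-2B_\star)\,v(F(A))$. Also
$v(r_F)\ge\sigma'(2B_\star)$. Apply Theorem~\ref{thm:upper}.

(b) A point mass is covered by (a). Otherwise, translate $F$ to have mean zero,
and let $\Sigma$ be its covariance. With $\Phi$ the standard normal distribution
function, almost surely
\[
p_F(X,Y)=\Phi\Big(-\frac{\langle X+Y,Y-X\rangle}{2\|\Sigma^{1/2}(Y-X)\|}\Big).
\]
The vector $X+Y$ has covariance $2\Sigma$ and is independent of $Y-X$. So
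$p_F(X,Y)$ has the law of $\Phi(\zeta/\sqrt2)$ with $\zeta\sim N(0,1)$, whatever
$\Sigma$ is. In particular, $\Pp\{p_F(X,Y)\le u\}\le u$ for $u\le1/2$. The event
$\{X\notin A,\ Y\in A\}$ has probability $s=v(F(A))\le1/4$, so
\[
\cut_{p_F}(A)\ge\int_0^s(s-u)\,du=s^2/2 .
\]
Thus $\kappa=1/2$. Since $1/v$ is convex,
$I_N(F)\le\E[1/v\{\Phi(\zeta/\sqrt2)\}]$. This is a finite absolute constant,
because the integrand is at most $C(1+|\zeta|)e^{\zeta^2/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normed}]
(a) Let $y,z$ be two points of a star at the origin, with $\|y\|\le\|z\|$. Both
are nonzero, and
\[
\|z\|<\|z-y\|\le\|z\|-\|y\|
+\|y\|\,\Big\|\frac z{\|z\|}-\frac y{\|y\|}\Big\| .
\]
So the normalized points are more than $1$ apart. Comparing volumes gives
$D\le3^d$. Also $L=\infty$. Apply Proposition~\ref{prop:geom} and
Theorems~\ref{thm:exist}--\ref{thm:minimax}.

(b) By Proposition~\ref{prop:geom}(a), it suffices to show that
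$\E\{1/r_F(X)\}<\infty$. If $F=\sum_k\lambda_kF_k$, then
$r_F\ge\lambda_k^2r_{F_k}$. So we may assume that $F$ has a log-concave density
$f$.

Choose two balls of diameter $\epsilon$, more than $6\epsilon$ apart, on which $f$
is bounded away from zero. Any $y$ is more than $3\epsilon$ away from one of them,
say $B$. For $x,u\in B$ and $z=(2y+u)/3$,
\[
\|z-x\|\ge\tfrac23\|y-u\|-\epsilon>\tfrac13\|y-u\|=\|z-y\|,\qquad
f(z)\ge f(y)^{2/3}f(u)^{1/3}.
\]
Integrating over $x$ and $u$ gives $r_F(y)\ge c_Ff(y)^{2/3}$. Log-concave
densities decay exponentially, so $\E\{1/r_F(X)\}\le c_F^{-1}\int f^{1/3}<\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{The upper bound in (a)}

By Proposition~\ref{prop:geom}, Assumption~\ref{ass:cut} holds with
$\kappa=1/\{2D(D+1)\}$, and $I_n(F)\le4L/\kappa$. Also $I_n(F)\le C\log n$. Apply
Theorem~\ref{thm:upper}.

\subsection{The lower bound in (a)}

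We place geometrically decreasing masses on a ladder and show that each score is
sensitive to its own mass. Assouad's method \citep[see][]{tsybakov2009} then
applies.

\paragraph{Step 1: the family.}
Let $K=\min\{L-1,\ 1+\lfloor\log n/\log10^4\rfloor\}$, so that
$K\ge c\min(L,\log n)$. Take a ladder of length $K+1$ at some point $y_0$ and
delete its first point. This leaves a ladder $y_1,\dots,y_K$ at $y_0$, and all
$K+1$ points are distinct.

Put $\bar\pi_k=100^{-K-k}$. Give $y_k$ a mass $\pi_k\in[\bar\pi_k,2\bar\pi_k]$ for
$1\le k\le K$. Give $y_0$ the mass $\pi_0=1-T$, where $T=\sum_{k\ge1}\pi_k\le1/2$.
For $l\ge1$,
\begin{equation}
\label{eq:masses}
\sum_{j>l}\pi_j\le0.03\,\pi_l,\qquad T^2\le0.001\,\pi_l .
\end{equation}
Write $r_l$ and $\theta_l$ for the win rate and score of $y_l$. Let
$a_l(i,j)=\omega(y_i,y_l;y_j)+\omega(y_j,y_l;y_i)\in[0,2]$, so that
$r_l=\frac12\sum_{i,j}\pi_i\pi_ja_l(i,j)$. For $l\ge1$, the ladder property gives
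\[
a_l(0,j)=0\quad(0\le j<l),\qquad a_l(0,l)=\tfrac32,\qquad
a_l(0,j)\ge1\quad(j>l).
\]
Hence $r_l\le\frac32\pi_l+2\sum_{j>l}\pi_j+T^2\le2\pi_l$.

\paragraph{Step 2: sensitivity of the scores.}
Fix $k\ge1$. Let a dot denote the derivative as mass moves at unit rate from $y_0$
to $y_k$, and put $u_l=\dot\theta_l-\dot\theta_0$. We claim that
\begin{equation}
\label{eq:sens}
u_k\ge\frac1{4\pi_k}\ge\frac1{8\bar\pi_k}.
\end{equation}
For $l\ge1$, we have
$\dot r_l=\sum_j\pi_j\{a_l(k,j)-a_l(0,j)\}\ge a_l(0,k)-4T$. Differentiate
$r_l=\sum_j\pi_j\sigma(\theta_l-\theta_j)$ and multiply by $\pi_l$. With
$c_{lj}=\pi_l\pi_j\sigma'(\theta_l-\theta_j)$, this gives
\[
z_l:=\sum_jc_{lj}(u_l-u_j)
=\pi_l\{\dot r_l-\sigma(\theta_l-\theta_k)+\sigma(\theta_l-\theta_0)\}
\ge\pi_l(\epsilon_l-4T),
\]
where $\epsilon_l$ is $0$, $1$ or $-1$ according as $l<k$, $l=k$ or $l>k$.

Let $h$ solve $h_0=0$ and $\sum_jc_{lj}(h_l-h_j)=\mathbb I(l=k)$ for $l\ge1$. The
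weights $c_{lj}$ are positive, so the maximum principle gives $0\le h_l\le h_k$.
Since $\sigma'\le\sigma$,
\[
1\le h_k\sum_jc_{kj}\le h_k\pi_kr_k\le2\pi_k^2h_k .
\]
Using the symmetry of $c$, the equalities $u_0=h_0=0$, and \eqref{eq:masses},
\[
u_k=\sum_{l\ge1}h_lz_l\ge h_k\Big(\pi_k-\sum_{l>k}\pi_l-4T^2\Big)
\ge\frac{h_k\pi_k}2 .
\]
This proves \eqref{eq:sens}.

\paragraph{Step 3: testing.}
For $e\in\{0,1\}^K$, let $F_e$ have masses $\pi_k=\bar\pi_k+e_k\Delta_k$, where
$\Delta_k=(\bar\pi_k/n)^{1/2}/100$. The choice of $K$ ensures
$\Delta_k\le\bar\pi_k$. Suppose $e$ and $e'$ differ only in coordinate $k$. By
\eqref{eq:sens}, their values of $\theta_k-\theta_0$ differ by at least
$\Delta_k/(8\bar\pi_k)$. Their $\chi^2$ divergence is at most
$\Delta_k^2(1/\bar\pi_k+2)\le2\cdot10^{-4}/n$. By Pinsker's inequality, the
$(n-1)$-fold products are within $1/100$ in total variation.

Fix an estimator and an index $i$. Let $\hat\vartheta_k$ be the value of
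$\hat\theta_i$ when $X_i$ is set to $y_k$. It is a function of the other $n-1$
observations. Since $T\le\pi_0$,
\begin{align*}
\E_e\{\hat\theta_i-\theta^\star(X_i)\}^2
&=\sum_{k=0}^K\pi_k\,\E_e(\hat\vartheta_k-\theta_k)^2\\
&\ge\frac12\sum_{k=1}^K\bar\pi_k\,
\E_e\{(\hat\vartheta_k-\hat\vartheta_0)-(\theta_k-\theta_0)\}^2 .
\end{align*}
If two parameter values differ by $s$, the two mean squared errors of any
estimator sum to at least $s^2(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total
variation distance between the laws. So the average over $e$ of the $k$th term is
at least $c\,\bar\pi_k(\Delta_k/\bar\pi_k)^2=c'/n$. Summing over $k$ and averaging
over $i$ gives $\mathcal R_n(\X)\ge c''K/n$.

\subsection{Proof of (b)}

Let $k=n^2$. Take a star $S_0$ of size $K>k$ at a point $o$; necessarily
$o\notin S_0$. For nonempty $S\subset S_0$, let $F_S$ give mass $1/2$ to $o$ and
spread the rest uniformly over $S$. Let $\theta_S$ be its score.

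A point $y\in S$ beats $o$ only when the reference point is $y$ itself, and there
are no ties. So $p_{F_S}(o,y)=1/(2|S|)$, and calibration at $o$ reads
\[
\sum_{y\in S}\sigma\{\theta_S(y)-\theta_S(o)\}=\tfrac12 .
\]
Thus $\theta_S(y)\le\theta_S(o)$ for all $y\in S$. Since $\sigma(u)\ge e^u/2$ for
$u\le0$, we get $\sum_{y\in S}e^{\theta_S(y)-\theta_S(o)}\le1$. By centering, the
average of $\theta_S$ over $S$ is $-\theta_S(o)$. Jensen's inequality therefore
gives $\theta_S(o)\ge\frac12\log|S|$. In particular,
$\theta_{S_0}(o)\ge\frac12\log K$.

If $|S|=k$, all masses and all preferences between distinct points are at least
$1/(2k)$. Every nontrivial cut is then at least $(2k)^{-3}$, so
Lemma~\ref{lem:finite} gives $|\theta_S(o)|\le8k^3$.

Let $P$ be the law of the sample under $F_{S_0}$. Let $\bar P$ be its law under
$F_S$, averaged over a uniformly chosen $S$ of size $k$. Let $E_i$ be the event
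that $X_i=o$ and no point of $S_0$ appears twice. Then
$\bar P(E_i)\ge\frac12-\binom n2/(4k)\ge\frac38$. An outcome in $E_i$ that
contains $j$ points of $S_0$ has $\bar P$-probability
\[
2^{-n}k^{-j}\prod_{a=0}^{j-1}\frac{k-a}{K-a}\le2^{-n}K^{-j},
\]
and the right side is its $P$-probability. Consequently, for any estimator and any
$i$, the mean squared error of $\hat\theta_i$ under $F_{S_0}$ and its average over
the $F_S$ sum to at least
\[
\tfrac3{16}\big(\tfrac12\log K-8k^3\big)_+^2 .
\]
Average over $i$ and let $K\to\infty$ with $n$ fixed. This gives
$\mathcal R_n(\X)=\infty$. \qed

\end{document}
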